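\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gns}{\mathsf{GNSCUT}(\widetilde{\G})}
\newcommand{\MU}{R^{\mathrm{MU}}}
\newcommand{\CO}{R^{\mathrm{CO}}}
\newcommand{\AD}{R^{\mathrm{AD}}}
\newcommand{\NL}{R^{\mathrm{NL}}}
\newcommand{\gain}{\operatorname{gain}}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}
\title{On Approximating the GNS Cut in Subexponential Time and the
Limits of Linear Codes for Multiple-Unicasts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the sum-rate of acyclic multiple-unicasts networks with $k$
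sources and $m$ unit-capacity links. Shanmugam, Asteris and Dimakis
approximated the Generalized Network Sharing (GNS) cut bound, with source
links allowed in the cut, within $O(\log^2 k)$. For any $2\le T\le k$, we
find a cut within $O(\log k\cdot\log(2\log k/\log T))$ of the minimum in
expected time $2^{O(T)}\poly(m)$. The factor is thus $O(\log k)$ in time
$2^{O(k^\epsilon)}\poly(m)$, for every fixed $\epsilon>0$. In polynomial
time it is $O(\log k)$ when $k$ is polylogarithmic in $m$, and
$O(\log k\log\log k)$ in general. The algorithm yields a cut, but no code.

We also extend their separation for one fixed field to all finite fields
at once. For every large $k$ there is a network with $k^{1+o(1)}$ links on
which non-linear codes approach sum-rate $k$, while every vector-linear
code over every finite field has sum-rate at most $k^{o(1)}$. Finally, the
worst-case factor gained by allowing correlated sources is $\Theta(k)$.
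\end{abstract}

\section{Introduction}

In a \emph{multiple-unicasts network}, $k$ sources share the links of a
directed acyclic graph, and each has a message for its own destination.
Nodes may forward arbitrary functions of what they receive. No algorithm
is known for the largest achievable sum-rate, and linear network codes are
not always optimal~\cite{dfz}. This leads to two questions: \emph{how
closely can the standard upper bounds be computed, and how close do linear
codes come to the optimum?}

Among the bounds obtained by removing links, a central one is the
\emph{GNS cut bound}~\cite{kta}. Shanmugam, Asteris and
Dimakis~\cite{sad} identified it with a minimum feedback edge set.
Through an algorithm of Even, Naor, Schieber and Sudan~\cite{enss}, they
approximated it within $O(\log^2k)$. This is the best published factor in
terms of $k$ that we know of. Seymour's argument~\cite{seymour,enss} gives
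$O(\log\tau\log\log\tau)$, where $\tau$ is the size of the cut, but $\tau$
can be arbitrarily large compared with $k$.

It is also shown in~\cite{sad} that a vector-linear code over a
\emph{prescribed} field can lose a factor $k^{1-\delta}$. That paper
leaves open whether the \emph{best} field for a given network always comes
close to the GNS cut and to the non-linear sum-rate. Lovett~\cite{lovett}
raised a similar question for general networks.

\medskip
\noindent\textbf{Our Contributions:}
\begin{enumerate}
\item We give a trade-off between running time and accuracy for the GNS
cut (Theorem~\ref{thm:app}). It reaches the factor $O(\log k)$ in expected
time $2^{O(k^\epsilon)}\poly(m)$, for any fixed $\epsilon>0$. The
dependence on the number of links $m$ is a fixed polynomial throughout.

\item We observe that the price of independence is $\Theta(k)$
(Theorem~\ref{thm:price}). The lower bound holds even when the independent
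sources use non-linear codes.

\item We answer the question of~\cite{sad} in the negative, with the
optimal exponent. On networks with $k^{1+o(1)}$ links, the best
vector-linear code over all finite fields can be a factor $k^{1-o(1)}$
below the non-linear sum-rate (Theorem~\ref{thm:sep}). The same holds for
codes built from homomorphisms of finite abelian groups.
\end{enumerate}
The first result has two limitations. We do not reach $O(\log k)$ in
polynomial time for all $k$. Also, our analysis compares the output with
the optimal cut itself. Unlike that of~\cite{sad}, it does not provide a
code for correlated sources within the same factor.

Our algorithm repeatedly improves a current solution, in the spirit of
iterative compression~\cite{rsv}. It uses Seymour's doubly exponential
scales~\cite{seymour} and the random ball carving of~\cite{ckr}. Cuts are
charged to the logarithm of a mass, as in recent work on expander
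decompositions~\cite{bjs,anand}. The additional step is a minimax problem
over couplings of bounded density. It lets us skip the lowest scales and
treat them by subspace enumeration~\cite{kolla,abs} followed by a minimum
cut, as in~\cite{al}.

Our separation comes from \emph{index coding}. With $k$ users, Lubetzky
and Stav~\cite{ls} separated non-linear codes from scalar linear codes
over all fields by $k^{1/2-\delta}$. For vector-linear codes over all
fields, Blasiak, Kleinberg and Lubetzky~\cite{bkl} obtained a small power
of $k$ from lexicographic products of instances that need different
characteristics. We apply their product idea to Frankl--Wilson
graphs~\cite{fw} for a growing number of primes. The converse is the tensor
product argument of Haemers~\cite{haemers}, as used
in~\cite{alon,ls,sad}, with matrices whose denominators involve only one
prime.

\section{Definitions}

We use the network model of~\cite{sad}. Throughout, $\log$ has base $2$.

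\begin{definition}
\emph{\textbf{(Multiple-Unicasts (MU) Network)}}
An MU network $\G$ is a directed acyclic multigraph with unit-capacity
links, sources $s_1,\dots,s_k$ and destinations $t_1,\dots,t_k$, where
$k\ge2$ and $s_i\ne t_i$. A set $\mathcal E_i$ of
$\mathrm{mincut}(s_i,t_i)$ \emph{source links} with no tail enters $s_i$.
The total number of links is $m$. We assume that no node is isolated and
that each $s_i$ has a path to $t_i$. \hfill$\lozenge$
\end{definition}

\begin{definition}
\emph{\textbf{(MU Network Code)}}
A code has a finite alphabet $\Sigma$ with $|\Sigma|\ge2$ and finite
message sets $M_1,\dots,M_k$. Each non-source link carries a symbol of
$\Sigma$, computed from the messages and incoming symbols at its tail. For
every tuple of messages, $t_i$ must recover the message of $s_i$. The
\emph{sum-rate} is $\sum_i\log|M_i|/\log|\Sigma|$. The code is
\emph{additive} if $\Sigma$ and the $M_i$ are abelian groups and all
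encoding and decoding maps are homomorphisms. It is \emph{vector-linear}
over a finite field $\F$ if these are $\F$-vector spaces and $\F$-linear
maps. \hfill$\lozenge$
\end{definition}

We write $\NL(\G)$, $\AD(\G)$ and $\MU(\G;\F)$ for the supremum of the
sum-rate over all codes, over additive codes and over vector-linear codes,
respectively.

\textbf{Relaxed-Correlated Sources.}
In this variant the source links carry arbitrary $\F$-linear functions of
one uniformly random vector. The code is vector-linear, and $t_i$ must
recover the contents of $\mathcal E_i$. The rate is the joint entropy of
all source links divided by $\log|\Sigma|$. Its supremum is $\CO(\G;\F)$.

\section{Bounds on the Sum-Rate}

Two networks are associated with $\G$. In $\widetilde\G$, the links of
$\mathcal E_i$ receive a new common tail $\widetilde s_i$, which becomes
the $i$th source. In the cyclic network $\G'$, they receive the tail
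$t_i$. Since $\G$ is acyclic, every cycle of $\G'$ visits a source node.

\begin{definition}[\cite{kta}]
A set of links is a \emph{GNS cut} of $\widetilde\G$ if, for some
permutation $\sigma$ of $[k]$, it meets every path from $\widetilde s_i$
to $t_j$ with $\sigma(i)\ge\sigma(j)$. The least size of such a set is
$\gns$.
\end{definition}

A \emph{feedback edge set} (FES) of a digraph $H$ is a set of links
meeting every directed cycle. Let $\tau(H)$ be the least size of an FES.

\begin{theorem}[{\cite{kta}; \cite[Thm.~4 and its proof]{sad}}]
\label{thm:known}
The GNS cuts of $\widetilde\G$ are exactly the feedback edge sets of
$\G'$. Moreover, for every finite field $\F$,
\[
\MU(\G;\F)\le\AD(\G)\le\NL(\G)\le\gns=\tau(\G').
\]
\end{theorem}

\section{Approximating the GNS Cut Bound}

Region growing removes the boundaries of balls in a metric. Seymour's
version considers balls of relative mass $1/2,1/4,1/16,1/256,\dots$, and
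loses a factor equal to the number of these scales. We start at mass
$1/T$, which leaves only $O(\log(2\log k/\log T))$ scales.

This requires a cheap metric whose balls are already that small. If there
is none, linear programming duality gives a Markov operator of squared
Hilbert--Schmidt norm at most $T$ that nearly fixes the indicator of every
cheap cut. These indicators then lie close to one subspace of dimension
$O(T)$, which can be searched exhaustively.

\begin{theorem}\label{thm:app}
Consider an MU network $\G$ with $k$ sources and $m$ links, and an integer
$2\le T\le k$. There is a randomized algorithm with expected running time
$2^{O(T)}\poly(m)$ that always returns a GNS cut $F$ of $\widetilde\G$
with
\[
\NL(\G)\le\gns\le|F|\le
O\Bigl(\log k\cdot\log\frac{2\log k}{\log T}\Bigr)\cdot\gns .
\]
\end{theorem}
\begin{IEEEproof}
See Appendix, Section~\ref{sec:app}.
\end{IEEEproof}

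\begin{corollary}
The GNS cut bound can be approximated within
\begin{enumerate}
\item $O(\log(2/\epsilon)\log k)$ in expected time
$2^{O(k^\epsilon)}\poly(m)$, for $0<\epsilon\le1$;
\item $O(\log k)$ in expected polynomial time, if $k\le(\log m)^{O(1)}$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Take $T=\lceil k^\epsilon\rceil$ and $T=\min\{k,\lceil\log 2m\rceil\}$,
respectively.
\end{IEEEproof}

At the other end, $T=2$ gives $O(\log k\log\log k)$ in expected polynomial
time, which is Seymour's factor with $k$ in place of $\tau$.

\section{Price of Independence and of Linearity}

Theorem~6 of~\cite{sad} gives, for each prime field, networks with
$\CO(\G;\F)\ge k^{1-\delta}\MU(\G;\F)$. A simple network gives the exact
order.

\begin{theorem}\label{thm:price}
Every MU network satisfies $\CO(\G;\F)\le k\,\MU(\G;\F)$. For every
$k\ge2$ there is an MU network with $\NL(\G)\le2$ and
$\CO(\G;\F)\ge\lfloor k/2\rfloor$ for all finite fields $\F$.
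\end{theorem}
\begin{IEEEproof}
See Appendix, Section~\ref{sec:price}.
\end{IEEEproof}

In that network no code for independent sources does well. In the next
one the GNS bound is tight, and the entire loss is due to linearity.

\begin{theorem}\label{thm:sep}
There is a function $\Delta(k)=\exp(O((\log k)^{2/3}\log\log k))$ such
that, for every sufficiently large $k$, some MU network $\G$ with $k$
sources and at most $k\Delta(k)$ links satisfies
\[
\NL(\G)=\gns=k,\qquad \AD(\G)\le\Delta(k).
\]
In particular, $\MU(\G;\F)\le\Delta(k)$ for every finite field $\F$.
\end{theorem}
\begin{IEEEproof}
See Appendix, Section~\ref{sec:sep}.
\end{IEEEproof}

The gap is both $k^{1-o(1)}$ and $m^{1-o(1)}$. Routing only the source
with the largest minimum cut loses a factor of at most $k\le m$, so
neither exponent can be increased.

\section{Conclusions}

The GNS cut can be approximated within $O(\log k)$ in time subexponential
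in the number of sources and polynomial in the size of the network. We
leave open whether polynomial time suffices for all $k$. For the sum-rate
itself, the freedom to choose the finite field does not rescue linear
codes: their worst-case guarantee is within $k^{o(1)}$ of that of serving
a single source.

\appendix

\subsection{Proof of Theorem~\ref{thm:app}}\label{sec:app}

Put $\lambda=\log(2\log k/\log T)\ge1$ and $\tau=\tau(\G')\ge1$. By
Theorem~\ref{thm:known}, it suffices to find an FES of $\G'$ of size
$O(\lambda\log k)\tau$. Below, \emph{component} means strongly connected
component. A component is \emph{nontrivial} if it has at least two nodes.
Every nontrivial component contains a source node.

Let $H$ be a strongly connected subgraph of $\G'$ with node set $V$, where
$|V|\ge2$. Let $\nu$ be a probability distribution on $V$ that gives mass
at least $1/(2k)$ to each source node in $V$. For a set $\C$ of links of
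$H$, define
\[
\gain(\C)=\sum_{v\in V}\nu(v)\gamma(v),\qquad
\gamma(v)=\begin{cases}
\ln(1/\nu(Q))&\text{if $v$ is in a nontrivial component $Q$ of $H-\C$},\\
\ln(5k)&\text{otherwise.}
\end{cases}
\]
Note that $0\le\gamma(v)\le\ln(5k)$.

\begin{lemma}\label{lem:step}
There is an absolute constant $c$ with the following property. Given $H$,
a rational $\nu$ as above and a rational $B>0$, one can either conclude
correctly that $\tau(H)>B$, or find $\C$ with $\gain(\C)>0$ and
$|\C|\le c\lambda B\gain(\C)$. The expected time is $2^{O(T)}$ times a
polynomial in $k$ and the input length.
\end{lemma}

We first deduce the theorem. Given an FES $F$ of $\G'$, define a
probability distribution on the nodes by
\[
\mu(v)=\frac{|\{e\in F: e\text{ has head }v\}|}{2|F|}
+\frac{|\{i:s_i=v\}|}{2k}.
\]
Fix an integer $A=O(\lambda\log k)$ with $A\ge4c\lambda\ln(10k^2)$, and
put $\beta=|F|/A$.

Start from the whole of $\G'$. While there is an unmarked nontrivial
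component $P$, apply Lemma~\ref{lem:step} to it with $\nu=\mu|_P/\mu(P)$
and $B=\beta\mu(P)$. If the answer is $\tau(P)>B$, mark $P$. Otherwise
delete $\C$. A deletion with positive gain splits $P$, so there are $O(m)$
calls.

Consider the potential
\[
\Phi=\sum_{P\text{ nontrivial}}\mu(P)\ln\bigl(10k^2\mu(P)\bigr).
\]
Each logarithm lies between $\ln(5k)$ and $\ln(10k^2)$, since
$1/(2k)\le\mu(P)\le1$. Deleting $\C$ lowers the contribution of each node
$v\in P$ by at least $\mu(v)\gamma(v)$. Hence $\Phi$ drops by at least
$\mu(P)\gain(\C)\ge|\C|/(c\lambda\beta)$. In total, at most
$c\lambda\beta\ln(10k^2)\le|F|/4$ links are deleted.

The marked components are disjoint, so
$\sum_{P\text{ marked}}\beta\mu(P)\le\tau$. They therefore contain at most
$2|F|\tau/\beta=2A\tau$ links of $F$. Let $F'$ consist of these links and
the deleted ones. A cycle that avoids the deleted links lies in a marked
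component and meets $F$ there. Thus $F'$ is an FES, and
\[
|F'|\le|F|/4+2A\tau .
\]
Begin with the set of all links and repeat $\lceil\log m\rceil$ times. The
result has at most $1+3A\tau$ links, as required.

\subsubsection{Proof of Lemma~\ref{lem:step}, the minimax problem}

Suppose first that some node $v$ has $\nu(v)\ge1/3$. Compute by maximum
flow a smallest set $\C$ of links meeting all cycles through $v$. If
$|\C|>B$, then $\tau(H)>B$. Otherwise return $\C$, whose gain is at least
$1/3$. From now on, all nodes have mass less than $1/3$.

Let $\eta=1/400$ and $u_j=T^{2^j}$. After increasing $T$ by at most a
constant factor, with $\lambda$ unchanged, we may assume that $T$ is a
sixth power and that
\begin{equation}\label{eq:tail}
\sum_{j\ge0}6u_j^{-1/6}\le\eta/8 .
\end{equation}
Let $J\ge0$ be least with $u_J\ge32k^2/\eta$. Since
$32k^2/\eta\le k^{16}$, we have $J\le\lambda+4$.

Let $\mathcal D$ be the polytope of functions $d:V\times V\to[0,1]$ with
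\[
d(x,x)=0,\qquad d(x,z)\le d(x,y)+d(y,z),\qquad
\sum_{\text{links }(x,y)\text{ of }H}d(x,y)\le B .
\]
For $u\ge1$, let $\Pi_u$ be the polytope of distributions $\pi$ on
$V\times V$ with both marginals equal to $\nu$ and with
$\pi(x,y)\le u\,\nu(x)\nu(y)$ for all $x,y$. It contains $\nu\otimes\nu$.
By linear programming, compute a saddle point $(\pi,d)$ of
\[
\omega=\min_{\pi\in\Pi_T}\max_{d\in\mathcal D}\E_\pi d
=\max_{d\in\mathcal D}\min_{\pi\in\Pi_T}\E_\pi d .
\]
We use $\pi$ if $\omega\le\eta$, and $d$ if $\omega>\eta$.

\subsubsection{The case $\omega\le\eta$}

Norms here are in $L^2(\nu)$. Consider the operator
$(Mz)(x)=\sum_y\pi(x,y)z(y)/\nu(x)$ on the support of $\nu$. By Jensen's
inequality it has norm at most $1$. Its squared Hilbert--Schmidt norm is
\[
\sum_{x,y}\frac{\pi(x,y)^2}{\nu(x)\nu(y)}\le T ,
\]
so at most $10^4T$ singular values exceed $1/100$. Every $Mz$ with
$\|z\|\le1$ is within $1/100$ of the unit ball in the span of the
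corresponding left singular vectors. Take a $1/200$-net of that ball, and
allow a further $1/200$ for numerical error. In time $2^{O(T)}$ times a
polynomial, this gives a list of $2^{O(T)}$ functions such that every such
$Mz$ is within $1/50$ of one of them.

For each $f$ in the list, find $U'\subseteq V$ minimizing
\begin{equation}\label{eq:mincut}
|\partial U'|+100B\,\|1_{U'}-f\|^2 ,
\end{equation}
where $\partial U'$ is the set of links leaving $U'$. The second term is a
sum of costs of single nodes, so this is one minimum cut computation. If
some minimizer satisfies
\begin{equation}\label{eq:test}
|\partial U'|\le2B,\qquad 1/4\le\nu(U')\le3/4,
\end{equation}
return $\C=\partial U'$. Every component of $H-\C$ lies inside or outside
$U'$, so $\gain(\C)\ge\ln(4/3)>1/4$.

If no minimizer satisfies~\eqref{eq:test}, report $\tau(H)>B$. To justify
this, suppose $\tau(H)\le B$. Remove a minimum FES and order the nodes
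topologically. Some final segment $U$ has $1/3\le\nu(U)\le2/3$. All links
of $\partial U$ belong to the FES, so $|\partial U|\le B$. Hence the
function $(1_U(x)-1_U(y))_+$ is in $\mathcal D$, and
$\pi(U\times U^c)\le\eta$. The marginals of $\pi$ agree, so also
$\pi(U^c\times U)\le\eta$. Since $M1_U$ takes values in $[0,1]$,
\[
\|M1_U-1_U\|^2\le\E_\nu|M1_U-1_U|\le2\eta .
\]
Some listed $f$ therefore has $\|1_U-f\|\le\sqrt{2\eta}+1/50<1/10$. For
this $f$, the minimum of~\eqref{eq:mincut} is at most $2B$. The minimizer
has $|\partial U'|\le2B$ and $\|1_{U'}-1_U\|\le\sqrt{1/50}+1/10<1/4$. Thus
$\nu(U\triangle U')<1/16$, and~\eqref{eq:test} holds, a contradiction.

\subsubsection{The case $\omega>\eta$}

Put $D(u)=\min_{\pi'\in\Pi_u}\E_{\pi'}d$, so that $D(u_0)>\eta$. Linear
programming duality gives
\begin{equation}\label{eq:dual}
D(u)=\max_{a,b:V\to\mathbb R}
\bigl\{\E_\nu a-\E_\nu b-u\,\E_{\nu\otimes\nu}\,g\bigr\},\qquad
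g(x,y)=\bigl(a(x)-b(y)-d(x,y)\bigr)_+ .
\end{equation}
We normalize an optimal pair. First replace each $a(x)$ by the least
$\alpha$ with $\nu\{y:b(y)+d(x,y)\le\alpha\}\ge1/u$. Then replace each
$b(y)$ by the greatest $\alpha$ with $\nu\{x:a(x)-d(x,y)\ge\alpha\}\ge1/u$.
Each replacement maximizes the objective in its own variable, so the pair
stays optimal. By the triangle inequality,
\begin{equation}\label{eq:lip}
a(x)-a(y)\le d(x,y),\qquad b(x)-b(y)\le d(x,y)\qquad(x,y\in V).
\end{equation}
Add a common constant so that $\max a=2$. Then $a\ge1$ by~\eqref{eq:lip},
and $b\ge0$ by its definition. Since $D(u)\ge0$, it follows
from~\eqref{eq:dual} that
\begin{equation}\label{eq:g}
0\le g\le2,\qquad \E_{\nu\otimes\nu}\,g\le2/u,\qquad
\E_\nu a-\E_\nu b\ge D(u).
\end{equation}
Let $\theta$ be uniform in $[0,2]$. We construct a random set $\C$ in one
of two ways.

\smallskip
\emph{(i) Suppose $D(u_J)\ge\eta/2$.}
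Use the pair $a,b$ for $u=u_J$. For every source node $s$ in $H$,
\[
a(s)-b(s)\le g(s,s)\le\frac{2}{u\,\nu(s)^2}\le\frac{8k^2}{u}\le\frac\eta4 .
\]
Let $U_1=\{a>\theta+\eta/4\}$, $U_2=\{b>\theta\}$ and
$\C=\partial U_1\cup\partial U_2$. By~\eqref{eq:lip}, a link $(x,y)$ is in
$\C$ with probability at most $d(x,y)$. Hence $\E|\C|\le B$.

The set $U_1\setminus U_2=\{b\le\theta<a-\eta/4\}$ contains no source node
and is a union of components of $H-\C$. All these components are therefore
trivial, and
\[
\E\gain(\C)\ge\E\,\nu(U_1\setminus U_2)
\ge\tfrac12\bigl(\E_\nu a-\E_\nu b-\eta/4\bigr)\ge\eta/8 .
\]

\smallskip
\emph{(ii) Suppose $D(u_J)<\eta/2$.}
The differences $D(u_j)-D(u_{j+1})$ for $0\le j<J$ sum to more than
$\eta/2$. By~\eqref{eq:tail}, we can choose $u=u_j$ with $j<J$ such that
$\delta=D(u)-D(u^2)$ satisfies
\begin{equation}\label{eq:scale}
\delta/2-6u^{-1/6}\ge\eta/(8J).
\end{equation}
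Use the pair $a,b$ for this $u$, and let $\pi'\in\Pi_{u^2}$ attain
$D(u^2)$. Then
\[
\E_{\pi'}g\ge\E_\nu a-\E_\nu b-D(u^2)\ge\delta .
\]
Put $\varepsilon=u^{-1/3}$. Call $x$ \emph{good} if
$\E_{y\sim\nu}\,g(x,y)\le\varepsilon^2$. By~\eqref{eq:g} and Markov's
inequality, the other nodes have total mass at most $2\varepsilon$. Define
\[
S(x)=\{v:\theta<a(x)-\varepsilon-d(x,v)\}\quad\text{for good }x,
\]
and $S(x)=\emptyset$ otherwise. Draw $x_1,\dots,x_{u^4}$ from $\nu$,
independently of each other and of $\theta$. Here $u^4=\poly(k)$, because
$j<J$. Label each node $v$ by the least $i$ with $v\in S(x_i)$, or by
$\infty$ if there is none. Let $\C$ consist of the links along which the
label strictly increases. Labels are then constant on each component of
$H-\C$.

\emph{The size of $\C$.} Fix a link $(v,w)$. Put
$\alpha_i=a(x_i)-\varepsilon-d(x_i,v)$ if $x_i$ is good, and
$\alpha_i=-\infty$ otherwise. Suppose the link is in $\C$ and $v$ has label
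$i$. Then $\alpha_i>\theta\ge\alpha_{i'}$ for all $i'<i$. Also
$w\notin S(x_i)$, so $\theta\in[\alpha_i-d(v,w),\alpha_i)$. The $\alpha_i$
are independent, identically distributed and independent of $\theta$. In
particular, $\alpha_i$ exceeds all its predecessors with probability at
most $1/i$. Summing over $i$ and over the links gives
\[
\E|\C|\le\frac B2\sum_{i\le u^4}\frac1i\le3B\ln u .
\]

\emph{The gain of $\C$.} Let $Z=\{b\le\theta\}$ and
$R=\{(x,y):y\in S(x)\cap Z\}$. For good $x$, the pair $(x,y)$ is in $R$
with probability $(g(x,y)-\varepsilon)_+/2$. The nodes $x$ that are not
good contribute at most $4\varepsilon$ to $\E_{\pi'}g$. Hence
$\E\,\pi'(R)\ge(\delta-5\varepsilon)/2$.

Let $Y\subseteq Z$ be the set of $y$ with
$\nu\{x:(x,y)\in R\}\ge u^{-3}$. Since $\pi'\le u^2\,\nu\otimes\nu$, we
have $\pi'(R)\le\nu(Y)+1/u$. Given $\theta$, a node of $Y$ gets the label
$\infty$ with probability at most $e^{-u}\le1/u$. So the set $Z'$ of nodes
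of $Z$ with finite label satisfies
\[
\E\,\nu(Z')\ge(\delta-5\varepsilon)/2-2/u\ge\delta/2-5\varepsilon .
\]
If $y\in S(x)\cap Z$, then $x$ is good and $g(x,y)>\varepsilon$. Thus
$\nu(S(x)\cap Z)\le\varepsilon$ for every $x$, and each component of $H-\C$
meets $Z'$ in mass at most $\varepsilon$. Fewer than $1/\sqrt\varepsilon$
components have mass above $\sqrt\varepsilon=u^{-1/6}$. Together they meet
$Z'$ in mass at most $\sqrt\varepsilon$. Every other node of $Z'$ has
$\gamma(v)\ge\frac16\ln u$; for trivial components this uses
$u<32k^2/\eta\le(5k)^6$. By~\eqref{eq:scale},
\[
\E\gain(\C)\ge\bigl(\delta/2-6u^{-1/6}\bigr)\frac{\ln u}6
\ge\frac{\eta\ln u}{48J}.
\]

\smallskip
\emph{Conclusion.}
Let $\rho=144(J+1)B/\eta=O(\lambda B)$. In both (i) and (ii),
$\E|\C|\le\rho\,\E\gain(\C)$ and $\E\gain(\C)=\Omega(1/\lambda)$. The
variable $2\rho\gain(\C)-|\C|$ has mean $\Omega(\rho/\lambda)$ and never
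exceeds $2\rho\ln(5k)$. It is therefore positive with probability
$\Omega(1/(\lambda\log k))$. Sample until this happens, and return $\C$.
Evaluating the gain only to constant relative accuracy changes nothing but
the constant $c$. This proves Lemma~\ref{lem:step}.\qed

\subsection{Proof of Theorem~\ref{thm:price}}\label{sec:price}

The joint entropy rate is at most $\sum_i|\mathcal E_i|$, and routing one
source achieves $\max_i|\mathcal E_i|$. This proves the upper bound.

For the lower bound, take a link $(a,b)$ and links $(s_i,a)$ and $(b,t_i)$
for all $i$. For $j\le k/2$, add the links $(s_{2j-1},t_{2j})$ and
$(s_{2j},t_{2j-1})$. Each source has one source link. If $s_{2j-1}$ and
$s_{2j}$ hold the same symbol, the added links deliver it to both
destinations. Using independent symbols for different $j$, and the symbol
$0$ at an unpaired source, gives $\CO(\G;\F)\ge\lfloor k/2\rfloor$.

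Now take any code for independent messages, and fix the even messages.
Everything that the odd destinations receive is then determined by the
symbol on $(a,b)$. Hence $\prod_{i\text{ odd}}|M_i|\le|\Sigma|$. The same
holds for even $i$, so $\NL(\G)\le2$.\qed

\subsection{Proof of Theorem~\ref{thm:sep}}\label{sec:sep}

For a prime $p\ge5$, let $V_p$ be the family of $(p^2-1)$-subsets of
$[p^3]$. As in~\cite{fw}, write $X\sim Y$ if $X\ne Y$ and
$|X\cap Y|\equiv-1\pmod p$. Let $A_p$ be the adjacency matrix of this
graph, and put $r_p=p^{3p}$. Note that
\[
r_p\le p^{p^2-1}\le|V_p|\le p^{3p^2}.
\]

\begin{lemma}\label{lem:fw}
The matrix $I+A_p$ has rank at most $r_p$ over $\F_p$. Moreover, there is
a $V_p\times V_p$ matrix $K_p$ over $\Z[1/p]$, of rank at most $r_p$, with
unit diagonal and with $K_p(X,Y)=0$ whenever $X\sim Y$.
\end{lemma}
\begin{IEEEproof}
The entry $\binom{|X\cap Y|}{i}$ counts the $i$-sets contained in both $X$
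and $Y$. So the matrix with these entries has rank at most $p^{3i}$ over
any field. For $i=p-1$ it reduces modulo $p$ to $I+A_p$. This proves the
first claim.

For the second, put $z=(|X\cap Y|+1)/p-1$ and $K_p(X,Y)=\binom z{p-1}$. On
the diagonal $z=p-1$, and for $X\sim Y$ we have $z\in\{0,\dots,p-2\}$. The
entry is a polynomial of degree $p-1$ in $|X\cap Y|$, so the rank is at
most $\sum_{i<p}p^{3i}\le r_p$. For a prime $\ell\ne p$, the number $z$ is
an $\ell$-adic integer. So is $\binom z{p-1}$, by continuity, since this
polynomial maps $\Z$ into $\Z$. Hence only $p$ divides the denominators.
\end{IEEEproof}

\emph{The network.}
For an integer $P\ge4$, let $p_1,\dots,p_n$ be the primes in $(P,2P]$. A
\emph{word of length $a$} is an element of
$V_{p_1}\times\dots\times V_{p_a}$. Put
\[
k_P=\prod_{a=1}^n|V_{p_a}|,\qquad N=\max_a|V_{p_a}|,\qquad
b_a=\prod_{c>a}r_{p_c}\quad(0\le a\le n).
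\]
Each word $w$ has an encoder node $\mathsf e_w$ and a decoder node
$\mathsf d_w$. A \emph{bottleneck} of $b_0$ links goes from
$\mathsf e_\emptyset$ to $\mathsf d_\emptyset$. For each word $wX$ of
length $a\ge1$, add
\begin{enumerate}
\item $b_a$ links from $\mathsf e_{wX}$ to $\mathsf e_w$;
\item $b_{a-1}$ links from $\mathsf d_w$ to $\mathsf d_{wX}$;
\item $b_a$ links from $\mathsf e_{wY}$ to $\mathsf d_{wX}$, for each
$Y\sim X$.
\end{enumerate}
This network is acyclic. The words $i$ of length $n$ index the $k_P$
pairs, with $s_i=\mathsf e_i$ and $t_i=\mathsf d_i$.

Write $i\leftarrow j$ if $i\ne j$ and the letters of $i$ and $j$ are
adjacent at the first position where they differ. A path from $s_j$ to
$t_i$ that avoids the bottleneck uses exactly one link of the third kind,
and so forces $i\leftarrow j$. In particular, every path from $s_i$ to
$t_i$ crosses the bottleneck and starts with the single link of the first
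kind at $s_i$. Thus $|\mathcal E_i|=1$. The source links form an FES of
$\G'$, so $\gns\le k_P$.

Since $r_p\le|V_p|$, the number of words of length $a$ is at most
$k_P/b_a$. Each such word accounts for at most $3Nb_a$ links. Hence
$m\le(3n+2)Nk_P$.

\emph{A non-linear code.}
Let $q_{n+1}=2^L$. For $a=n,\dots,1$, let $q_a$ be the least power of
$p_a$ that is at least $q_{a+1}$. Give the set
$\Sigma_a=\{0,\dots,q_a-1\}$ the structure of an $\F_{p_a}$-vector space,
for $a\le n$. As sets,
$\Sigma_{n+1}\subseteq\dots\subseteq\Sigma_1$. The alphabet is $\Sigma_1$,
and all message sets are $\Sigma_{n+1}$.

For each word $w$ of length $a$, the node $\mathsf e_w$ sends one vector
$y_w\in\Sigma_{a+1}^{b_a}$ to all its out-neighbors. For $a=n$ this is the
message. Now let $w$ have length $a-1$. Factor $I+A_{p_a}=UW$ over
$\F_{p_a}$ with inner dimension $r_{p_a}$. Regard each $y_{wY}$ as an
element of $\Sigma_a^{b_a}$. Let $y_w\in\Sigma_a^{b_{a-1}}$ consist of the
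$r_{p_a}$ blocks $y_{w,c}=\sum_YW_{cY}\,y_{wY}$.

The node $\mathsf d_\emptyset$ receives $y_\emptyset$. Inductively,
$\mathsf d_{wX}$ receives $y_w$ from $\mathsf d_w$ and computes
\[
\sum_cU_{Xc}\,y_{w,c}-\sum_{Y\sim X}y_{wY}=y_{wX}.
\]
So every destination decodes. Since $q_1\le2^Lp_1\cdots p_n$, the sum-rate
$k_PL/\log q_1$ tends to $k_P$ as $L\to\infty$. With
Theorem~\ref{thm:known}, this gives $\NL(\G)=\gns=k_P$.

\emph{Additive codes.}
Consider an additive code with messages $x_j\in M_j$. The bottleneck
carries $\sum_jE_jx_j$, for homomorphisms $E_j:M_j\to\Sigma^{b_0}$.
Composing the local maps shows that $t_i$ outputs
\[
D_i\Bigl(\sum_jE_jx_j\Bigr)+\sum_{j:\,i\leftarrow j}S_{ij}x_j ,
\]
for some homomorphisms $D_i$ and $S_{ij}$. Correct decoding implies
\begin{equation}\label{eq:dec}
D_iE_i=\mathrm{id},\qquad
D_iE_j=0\quad\text{unless $j=i$ or $i\leftarrow j$}.
\end{equation}

Fix a prime $\ell$, and let a superscript $(\ell)$ denote the
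$\ell$-primary part of a group. These parts are modules over the ring
$\Z_{(\ell)}$ of fractions with denominator prime to $\ell$. The maps above
restrict to module homomorphisms between them.

Let $K=K_{p_1}\otimes\dots\otimes K_{p_n}$, where $K_{p_a}$ is replaced by
the identity matrix if $p_a=\ell$. The primes are distinct, so at most one
factor is replaced. By Lemma~\ref{lem:fw}, $K$ has entries in
$\Z_{(\ell)}$, unit diagonal and rank $r\le Nb_0$. Also $K_{ij}=0$ whenever
$i\leftarrow j$. Since $\Z_{(\ell)}$ is a principal ideal domain, the
columns of $K$ generate a free module of rank $r$. So $K=U'W'$ over this
ring, with inner dimension $r$.

For messages $x_j\in M_j^{(\ell)}$ and $c=1,\dots,r$, put
$z_c=\sum_jW'_{cj}E_jx_j\in(\Sigma^{(\ell)})^{b_0}$. By~\eqref{eq:dec},
\[
\sum_cU'_{ic}D_iz_c=\sum_jK_{ij}D_iE_jx_j=x_i .
\]
The map $(x_j)\mapsto(z_c)$ is therefore injective, and
$\prod_j|M_j^{(\ell)}|\le|\Sigma^{(\ell)}|^{Nb_0^2}$. Multiplying over all
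primes $\ell$ gives
\[
\AD(\G)\le Nb_0^2 .
\]

\emph{The parameters.}
By the prime number theorem, $\sum_a\ln p_a=\Theta(P)$. Hence
\[
\ln k_P=\Theta(P^3),\qquad \ln b_0=O(P^2),\qquad \ln N=O(P^2\ln P).
\]
Given a large $k$, take the least $P\ge4$ with $k_P\ge k$. Passing from
$P-1$ to $P$ introduces at most one new prime, so $k_P\le Nk_{P-1}<Nk$. It
follows that $P=\Theta((\log k)^{1/3})$.

Keep $k$ of the pairs. Fixing the other messages to $0$ in the code above
gives $\NL(\G)=\gns=k$. The bound on $\AD(\G)$ still holds, with trivial
message groups for the discarded pairs. Both $Nb_0^2$ and
$m/k\le(3n+2)N^2$ are at most
\[
\exp\bigl(O(P^2\ln P)\bigr)=\exp\bigl(O((\log k)^{2/3}\log\log k)\bigr),
\]
which completes the proof.\qed

\begin{remark}
Consider the index coding instance with $k=k_P$ users in which user $i$
knows the messages $j$ with $i\leftarrow j$. Broadcasting $y_\emptyset$
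shows that its broadcast rate is at most $b_0=k^{o(1)}$. The injectivity
argument shows that every vector-linear index code, over any finite field,
has broadcast rate at least $k/(Nb_0)=k^{1-o(1)}$.
\end{remark}

\end{document}
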